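\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Exclusive Information Clubs beyond the Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents form costly links, exchange one round of private messages, and then try to suit
their actions to an unknown state and to their neighbors' actions. For quadratic payoffs
and a Gaussian state observed with independent Gaussian errors, Pin (2026) shows that the
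core consists of the clique partitions obtained by repeatedly removing a best club. With
a common, strictly increasing linking cost, we extend this characterization to any common
decision problem that has optimal rules of finite risk. Signals may be correlated, provided
that their joint law has the same null sets as the product of its marginals. We prove more
for quadratic payoffs and conditionally independent, unbiased signals with positive
densities and strictly monotone likelihood ratios. For any common cost function, every
outcome on any other network is then blocked by a single seceding club, whose members all
gain more than a fixed amount. Clubs are assortative if these signals are also Blackwell
ordered. The result on secession can fail with correlated Gaussian errors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

What makes a group that shares information close itself to outsiders? Forecasters,
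analysts and allied firms often pool evidence inside a small circle. Their evidence is
seldom Gaussian, and their errors are often correlated because they consult overlapping
sources. An explanation of such circles should not hinge on the distribution of the data.
It should also survive when people ignore very small gains from reorganizing.

\citet{PinMay} proposes a model in which a link is both a private channel and a reason to
coordinate. Payoffs are quadratic, and agents observe a Gaussian state with independent
Gaussian errors. His main result identifies the core with the assortative clique
partitions produced by a recursion: form the best available club, remove it, and start
again. The revised version \citep[Proposition~5]{PinDec} is the strongest result we know.
It allows any strictly increasing cost and requires all members of a blocking coalition
to gain strictly. Coalitions may keep their links to outsiders and may use arbitrary
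strategies. Both versions work in the Gaussian-quadratic model.

Our first contribution is to remove that model from the characterization
(Theorem~\ref{thm:core}). We keep the core and the cost assumption of the revised version.
The decision problem may be any one with optimal rules of finite risk, and the signals
need only satisfy a full support condition. No form of independence or monotonicity is
required. With quadratic payoffs, the approximate core contains the same networks as the
core once the tolerance is small enough. An example shows that full support cannot be
dropped.

Our second contribution is to derive the same networks from a much weaker stability
requirement (Theorem~\ref{thm:club}). Here payoffs are quadratic and signals are
\emph{regular}: they are conditionally independent, have positive densities with strictly
monotone likelihood ratios, and admit unbiased estimates of the state. The Gaussian model
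is a special case. It is then enough that no group wants to leave and form a clique of its
own, and the common cost function need not even be monotone. Every other network is
blocked in this way by a fixed margin. With finitely many types of agents and costs that
tend to infinity, the margin is independent of the size of the population. The theorem
rests on a fact about all equilibria, however coarse or random their messages: every
member of a component that is not a clique falls short of her ideal payoff by an amount
bounded away from zero (Proposition~\ref{prop:gap}). The two stability requirements are
different in general. With correlated Gaussian errors, a tree on seven agents can satisfy
the weaker one.

We draw two further conclusions for quadratic payoffs. For regular signals that are
ordered in the sense of \citet{Blackwell}, clubs are assortative, and we determine exactly
which partitions survive the weak blocking used in \citet{PinMay}. Ties can make that core
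empty, so the original statement needs a qualification. For signals with full support,
stable networks remain clique partitions under agent-specific and partner-specific
strictly increasing costs, provided that the coordination motive is strong enough.

The paper belongs first to the literature on coalition and network formation. The
recursion goes back to \citet{FS} and to the top coalitions of \citet{BKS}, where only
partitions can form. Deviations that retain outside links appear in the strong stability
notions of \citet{DM} and \citet{JvdN}. The payoff bound in Lemma~\ref{lem:bound}, and its
use to show that recursive partitions are stable, are Pin's. Our work concerns the
opposite direction, in which overlapping neighborhoods have to be excluded.

Second, the paper concerns cheap talk on networks \citep{HK,GGS}. In the Gaussian model,
\citet[Proposition~3]{PinDec} proves that a fully revealing equilibrium exists only on
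clique partitions. He combines the sender's incentive constraint with the observation that
an agent who does not see a signal responds too weakly to it. Proposition~\ref{prop:gap}
uses a weak response of the same kind, but assumes neither full revelation nor linear
actions, and does not use the sender's incentives.

Finally, two steps have counterparts in statistics and information theory.
Lemma~\ref{lem:shrink} is an equilibrium version of the fact that a Bayes estimate with
positive risk cannot be unbiased \citep{BG,BB}. Lemma~\ref{lem:decode} is in the spirit of
\citet{HanKobayashi}, who show that computing a sensitive function of separately held data
can require transmitting the data themselves.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:cont} treats a fixed network,
and Section~\ref{sec:clubs} treats network formation. Section~\ref{sec:concl} closes with
the limits of the analysis. Proofs are in Appendix~\ref{app:proofs}.

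\section{Model}
\label{sec:model}

The set of agents is $N=\{1,\ldots,n\}$. In an undirected network $g$, agent $i$ has
neighbors $N_i$, closed neighborhood $\bar N_i=N_i\cup\{i\}$ and degree $d_i=|N_i|$. She
pays $c(d_i)\geq0$ for her links. Assumptions on $c$ are stated where they are used. The
state $\theta$, the signals and the actions take values in standard Borel spaces, and all
functions are Borel. Events unfold in five stages.

\begin{enumerate}
\item \textbf{Network formation.} A network $g$ is formed and publicly observed.

\item \textbf{Information.} Agent $i$ observes $\omega_i=(x_i,r_i)$, where $x_i$ is her
signal and $r_i$ is a uniform random variable that lets her mix. The $r_i$ are independent
of one another and of $(\theta,x_1,\ldots,x_n)$. We write
$\omega_C=(\omega_i)_{i\in C}$, $\omega_{-C}=\omega_{N\setminus C}$ and
$x_C=(x_i)_{i\in C}$.

\item \textbf{Communication.} Simultaneously, each $i$ sends each $j\in N_i$ a private
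real message $m_{ij}$, which is a function of $\omega_i$.

\item \textbf{Actions.} Each $i$ chooses an action $a_i$ from a common action set, as a
function of her information $I_i=(\omega_i,(m_{ji})_{j\in N_i})$. In particular, $a_i$ is
a function of $\omega_{\bar N_i}$.

\item \textbf{Payoffs.} The ex ante payoff of agent $i$ is
\[
u_i=-\E L(a_i,\theta)-\frac{\gamma_i}{d_i}\sum_{j\in N_i}\E D(a_i,a_j)-c(d_i),
\]
without the middle term if $d_i=0$. Here $\gamma_i>0$, the losses $L$ and $D$ are
nonnegative, and $D(a,b)=0$ if and only if $a=b$.
\end{enumerate}

We assume that, for every nonempty $C\subseteq N$, the minimum
\[
M(C)=\min_{\alpha}\E L(\alpha(x_C),\theta)
\]
is finite and attained. The \emph{value} of the club $C$ is
\[
v(C)=-M(C)-c(|C|-1).
\]
Payoffs are \emph{quadratic} if the state and the actions are real,
$0<\Var\theta<\infty$, $L(a,\theta)=(a-\theta)^2$ and $D(a,b)=(a-b)^2$. In that case
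$M(C)=\|\theta-\mu_C\|^2$, where $\mu_C=\E[\theta\mid x_C]$ and $\|\cdot\|$ is the $L^2$
norm.

\begin{definition}[Full support]
Signals have full support if the law of $(x_1,\ldots,x_n)$ has the same null sets as the
product of its marginals.
\end{definition}

This holds whenever the signals have a positive joint density on a product set, for
instance when they are jointly Gaussian with a nonsingular covariance matrix.

\begin{definition}[Regular signals]
Let the state be real. Signals are regular if they are independent given $\theta$ and, for
every $i$:
\begin{enumerate}
\item[(R1)] $x_i$ has a conditional density $f_i(x\mid\theta)>0$ with respect to a
$\sigma$-finite measure on a set $X_i\subseteq\mathbb R$ that does not depend on $\theta$;
\item[(R2)] $f_i(x'\mid\theta)/f_i(x\mid\theta)$ is strictly increasing in $\theta$
whenever $x'>x$;
\item[(R3)] some square-integrable function $\varphi_i$ of $x_i$ satisfies
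$\E[\varphi_i\mid\theta]=\theta$.
\end{enumerate}
\end{definition}

Regular signals have full support, by (R1). For any prior with finite variance, examples
include $x_i=\theta+\eta_i$ with independent centered Gaussian or logistic errors. They
also include binomial samples when $0<\theta<1$ and Poisson counts with mean proportional
to $\theta>0$. The \emph{Gaussian model} of \citet{PinMay,PinDec} has quadratic payoffs, a
common weight $\gamma$, $\theta\sim\mathcal N(0,\sigma_\theta^{-1})$ and independent errors
$\eta_i\sim\mathcal N(0,\tau_i^{-1})$.

An \emph{outcome} is a network together with a Bayesian Nash equilibrium of stages 2--5
in which payoffs are finite. Our first stability notion is that of \citet{PinDec}.

\begin{definition}[Core]
A deviating coalition may add links between its members, cut any links of its members, and
choose any strategies for them. Outsiders keep their strategies, with a fixed placeholder
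for the messages on cut links. The coalition blocks if all its members gain strictly. The
core is the set of outcomes that no nonempty coalition blocks.
\end{definition}

\begin{definition}[Club stability]
A nonempty set $C$ blocks as a club if $v(C)>u_i$ for all $i\in C$. An outcome is club
stable if no set blocks as a club.
\end{definition}

The members of $C$ obtain $v(C)$ by cutting all outside links, forming a clique, pooling
their signals and following a common optimal rule. Every core outcome is therefore club
stable.

\section{Continuation Equilibria and Regret}
\label{sec:cont}

In this section the network is fixed. We compare each agent's payoff with the value of her
closed neighborhood, and call
\[
\rho_i=v(\bar N_i)-u_i
\]
her \emph{regret}. A \emph{clique partition} is a network whose components are all
cliques. A \emph{club outcome} is an outcome on a clique partition in which every regret
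is zero.

\subsection{The payoff bound}

\begin{lemma}[Payoff bound]
\label{lem:bound}
For every network and strategy profile, $\rho_i\geq0$. Equality holds if and only if all
members of $\bar N_i$ almost surely take the same action and this action has expected loss
$M(\bar N_i)$. Every clique partition carries a club outcome. With quadratic payoffs,
\begin{equation}
\label{eq:regret}
\rho_i=\|a_i-\mu_{\bar N_i}\|^2+\frac{\gamma_i}{d_i}\sum_{j\in N_i}\|a_i-a_j\|^2 .
\end{equation}
\end{lemma}

\subsection{Equilibrium actions under quadratic payoffs}

Let $\bar a_k$ be the average action of $k$'s neighbors, and let $\bar a_k=a_k$ if she has
none. With quadratic payoffs, equilibrium actions are square integrable and satisfy the
first-order condition
\begin{equation}
\label{eq:foc}
(1+\gamma_k)\,a_k=\E[\theta+\gamma_k\bar a_k\mid I_k].
\end{equation}
Whatever the messages convey, such actions move too little with the state.

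\begin{lemma}[Underreaction]
\label{lem:shrink}
With quadratic payoffs, in every equilibrium and for every agent $k$,
\[
\|a_k\|\leq\|\theta\|
\qquad\text{and}\qquad
\E[\theta(\theta-a_k)]\geq\frac{M(\bar N_k)}{1+\gamma_k}.
\]
\end{lemma}

\subsection{Regret outside cliques}

Zero regret for agent $i$ restricts the actions of her neighbors, but
Lemma~\ref{lem:bound} says nothing about their other links. With regular signals, even a
small regret determines her whole component.

\begin{proposition}[Regret gap]
\label{prop:gap}
Let payoffs be quadratic and signals regular. If the component of agent $i$ is not a
clique, there is $\delta>0$ such that $\rho_i\geq\delta$ in every equilibrium. The number
$\delta$ depends only on the prior and on the links, conditional signal laws and weights
of the agents within distance three of $i$.
\end{proposition}

To see why, let $j$ be a neighbor of $i$ who has a partner $k\notin\bar N_i$. If $i$ has
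little regret, then $j$ nearly plays $\mu_{\bar N_i}$, so she must nearly know $x_i$.
Agent $k$ cannot hear $x_i$, and she underreacts to the state. The signal $x_i$ therefore
predicts $k$'s error. Since $j$ wants to stay close to $k$, she acts on this prediction,
which moves her away from $\mu_{\bar N_i}$.

\section{Stable Information Clubs}
\label{sec:clubs}

We now let the network vary. A \emph{best club} of a nonempty set $R\subseteq N$ is a
nonempty subset of $R$ with the largest value. We denote that value by $v^*(R)$.

\begin{definition}[Recursive partition]
A clique partition is recursive if its components can be listed as $C_1,\ldots,C_K$ so
that each $C_k$ is a best club of $R_k=C_k\cup\cdots\cup C_K$.
\end{definition}

Recursive partitions always exist. Ties between best clubs may be broken in any way.

\begin{theorem}[Core characterization]
\label{thm:core}
Let signals have full support and let $c$ be strictly increasing.
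\begin{enumerate}
\item[(i)] The core is the set of club outcomes on recursive partitions. In particular, it
is nonempty.
\item[(ii)] If payoffs are quadratic, there is $\varepsilon>0$ such that every outcome
whose network is not a recursive partition is blocked by a coalition whose members all
gain more than $\varepsilon$.
\end{enumerate}
\end{theorem}

In a core outcome some agent $i$ earns $v^*(N)$, and all her neighbors take her action.
Under full support, a neighbor who takes that action can compute it without hearing from
anyone outside $\bar N_i$. Her outside links are then a pure cost, and she cuts them. The
argument breaks down if outside signals can stand in exactly for inside ones.

\begin{example}[Failure without full support]
Let payoffs be quadratic and let $x_i=\theta+i\xi+i^2\zeta$ for $i=1,\ldots,4$, where
$\theta,\xi,\zeta$ are independent standard Gaussians. Any three signals determine
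$\theta$, and no two do. Let $c(d)=\kappa d$ with $0<2\kappa<\min_{|C|\leq2}M(C)$, so that
$v^*(N)=-2\kappa$. On a four-cycle, truthful reports and the actions $a_i=\theta$ give
everyone $-2\kappa$. By Lemma~\ref{lem:bound}, nobody can earn more on any network. Hence
this is a core outcome, although its network is not a clique partition.
\end{example}

\subsection{Blocking by clubs}

The proof of Theorem~\ref{thm:core} lets an agent drop some partners while the others go
on talking and acting as before. Club stability gives her no such option. Moreover, a
partner who already earns $v^*(N)$ will never join her in blocking. For regular signals
the characterization holds all the same.

\begin{theorem}[Club stability]
\label{thm:club}
Let payoffs be quadratic, let signals be regular, and let $c$ be arbitrary.
\begin{enumerate}
\item[(i)] The club stable outcomes, the core outcomes and the club outcomes on recursive
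partitions coincide.
\item[(ii)] There is $\varepsilon>0$ such that, for every outcome whose network is not a
recursive partition, some nonempty set $C$ satisfies $v(C)>u_i+\varepsilon$ for all
$i\in C$.
\item[(iii)] Fix the prior, a cost function with $c(d)\to\infty$, and finitely many types,
each consisting of a conditional signal law and a weight. Then one $\varepsilon$ serves in
(ii) for all populations of these types, whatever their size.
\end{enumerate}
\end{theorem}

Thus any stability notion that lies between club stability and the core selects the same
outcomes. The next example shows that full support cannot replace regularity here.

\begin{example}[Failure with correlated errors]
There are seven agents: a hub $0$ and pairs $\ell,\ell'$ for $\ell=1,2,3$. Payoffs are
quadratic, with common weight $\gamma=1/100$ and $c(d)=d/10$. Put $q=1/100$. Let
$\theta,\eta_\ell,\xi_\ell,\zeta$ be independent centered Gaussians with variances
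$1,3q,V,s$. Let $\bar\eta$ be the average of the $\eta_\ell$, and set
\[
z=\theta+\tfrac12\bar\eta+\zeta,\qquad
x_\ell=\theta+\eta_\ell+\xi_\ell,\qquad
x_{\ell'}=\xi_\ell,\qquad
x_0=z+\xi_1+\xi_2+\xi_3 .
\]
Define $s$ by
\begin{equation}
\label{eq:example}
\Var z=1+\frac q4+s=\frac{1+q/2}{1+\gamma}\left(1+\gamma\,\frac{1+q/2}{1+3q}\right).
\end{equation}
Then $s\approx0.0023$ is positive, so the signals have full support.

Take the tree with links $\ell\ell'$ and $\ell'0$. The hub sends constant messages, which
are ignored. All others report truthfully. Actions are the linear functions of own signals
and reports that give
\[
a_\ell=a_{\ell'}=\mu_{\{\ell,\ell'\}}=\frac{\theta+\eta_\ell}{1+3q},
\qquad a_0=\frac{z}{1+q/2}.
\]
This is an equilibrium. Agent $\ell$ has zero regret, and \eqref{eq:example} is the hub's
first-order condition. Given the information of $\ell'$, each of $\theta$, $a_\ell$ and
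$a_0$ has mean $a_{\ell'}$, because $\E[a_0(\theta+\eta_\ell)]=1$. Her loss thus consists
of conditional variances only. A lie shifts an action by an amount that she knows, so it
cannot reduce them.

Payoffs satisfy $u_\ell=v(\{\ell,\ell'\})>-0.13$, $u_{\ell'}>-0.23$ and $u_0>-0.31$. A
club with four or more members has value at most $-0.3$, which attracts nobody other than
the hub. A smaller club containing a pair $\{\ell,\ell'\}$ is either that pair or has value
at most $-0.2$, so $\ell$ does not gain. In every other club, the members' coefficient
vectors on $(\xi_1,\xi_2,\xi_3)$ are linearly independent, so $M(C)\to1$ as $V\to\infty$.
For large $V$ the outcome is therefore club stable. By Theorem~\ref{thm:core}, it is not
in the core.
\end{example}

\subsection{Sorting and ties}

Call $x_j$ a \emph{garbling} of $x_i$ if $(\theta,x_j)$ has the law of $(\theta,m)$ for
some function $m$ of $\omega_i$. Signals are \emph{ranked} if, of any two, one is a
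garbling of the other. We then choose ranks $\tau_i$ such that $\tau_i\geq\tau_j$ exactly
when $x_j$ is a garbling of $x_i$. In the Gaussian model the precisions serve as ranks. A
\emph{top set} of $R$ is a set $C\subseteq R$ with $\tau_i\geq\tau_j$ for all $i\in C$ and
$j\in R\setminus C$.

\begin{proposition}[Revelation and sorting]
\label{prop:sort}
Let payoffs be quadratic and signals regular. In every club outcome, each message almost
surely determines its sender's signal. If signals are also ranked, every best club of $R$
is a top set of $R$, and top sets of equal size have equal value. Every recursive
partition is then assortative: $\tau_i\geq\tau_j$ whenever $i\in C_k$, $j\in C_\ell$ and
$k<\ell$.
\end{proposition}

In the Gaussian model, our recursive partitions are therefore those of Pin's procedure.

\citet{PinMay} allows some members of a blocking coalition to be indifferent. Say that an
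outcome is in the \emph{strict core} if no coalition can withdraw, form a network among
its members and play an equilibrium on it, so that no member loses and at least one gains.
To describe the strict core, set $R^1=N$. As long as $R^k$ is nonempty, let the
\emph{tier} $T^k$ be the union of all best clubs of $R^k$, let $Q^k$ be the set of their
sizes, and put $R^{k+1}=R^k\setminus T^k$.

\begin{proposition}[Strict core]
\label{prop:strict}
Let payoffs be quadratic, let signals be regular, and let $c$ be arbitrary. The strict core
consists of the club outcomes that partition every tier $T^k$ into best clubs of $R^k$. If
signals are ranked, $T^k$ admits such a partition if and only if
\begin{enumerate}
\item[(a)] $|T^k|\in Q^k$, or
\item[(b)] all members of $T^k$ have the same rank and $|T^k|$ is a sum of elements of
$Q^k$, with repetitions allowed.
\end{enumerate}
If the ranks are distinct, the strict core has exactly one network, obtained by choosing
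the largest best club at each step.
\end{proposition}

For instance, take the Gaussian model with $\sigma_\theta=\tau_i=1$ and $c(d)=d/8$. A club
of size $p$ has value $-1/(1+p)-(p-1)/8$, which is maximized only at $p=2$. The strict core
is thus empty for every odd $n\geq3$. The agent whom the recursion leaves alone can block
together with a member of any pair. So Proposition~4 of \citet{PinMay} does not hold for
all ties as stated. The revised version, which requires strict gains, is not affected.

\subsection{Heterogeneous linking costs}

Suppose now that agent $i$ pays $c_i(N_i)\geq0$, which may depend on who she is and on who
her partners are. Her value for a club $C\ni i$ is $v_i(C)=-M(C)-c_i(C\setminus\{i\})$, and
regret and blocking are defined with $v_i$ in place of $v$.

Small differences are covered by the margins above. Costs do not affect the equilibria on
a given network. Hence, in the setting of Theorem~\ref{thm:core}(ii) or
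Theorem~\ref{thm:club}(ii), changing each cost by at most $\varepsilon/2$ creates no new
core network. With large differences, agents disagree about which club is best and the
recursion is unavailable. Clubs are still exclusive if coordination matters enough.

\begin{proposition}[Strong coordination]
\label{prop:hetero}
Let payoffs be quadratic, let signals have full support, and let each $c_i$ be strictly
increasing with respect to inclusion. There is $\bar\gamma$ such that, if
$\gamma_i\geq\bar\gamma$ for all $i$, every club stable outcome, and hence every core
outcome, is a club outcome.
\end{proposition}

For such weights, finding the club stable networks amounts to finding the core of the
hedonic game with payoffs $v_i(C)$. We do not claim that this core is always nonempty.

\section{Conclusion}
\label{sec:concl}

Exclusive clubs do not depend on Gaussian signals or quadratic losses. They follow from a
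common decision problem, a penalty for disagreement, a common strictly increasing linking
cost and full support. With quadratic payoffs and regular signals, the threat of secession
alone produces them, and it does so by a positive margin.

The analysis has limits. Our margins and the threshold $\bar\gamma$ come from limiting
arguments and are not explicit. We do not know whether unbiasedness can be dropped from
Theorem~\ref{thm:club} while the other regularity conditions are kept. All the results
concern a single round of messages. If agents could relay what they hear, the payoff bound
would no longer be valid.

\newpage
\appendix

\begin{center}
{\LARGE\textbf{Appendix}}
\end{center}

\section{Proofs}
\label{app:proofs}

\subsection*{Two auxiliary lemmas}

Under full support, for every $S\subseteq N$ the law of $(\omega_S,\omega_{-S})$ has the
same null sets as the product of the laws of $\omega_S$ and $\omega_{-S}$. Indeed, both are
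equivalent to the product of the laws of the $\omega_i$. Fubini's theorem gives the
following principle.

\begin{quote}
(F)\quad If a Borel property of $(\omega_S,\omega_{-S})$ holds almost surely, then, for
almost every value $w$ of $\omega_{-S}$, it holds almost surely for $(\omega_S,w)$.
\end{quote}

\begin{lemma}[Freezing]
\label{lem:freeze}
Let signals have full support. For $t=1,2,\ldots$, let $m^t$ be a function of $\omega_S$,
and suppose that real variables $F^t(m^t,\omega_{-S})$ converge in $L^2$ to
$h(\omega_S,\omega_{-S})$. Then, along a subsequence, for almost every $w$ and every
square-integrable function $Y$ of $h(\omega_S,w)$, we have $\E[Y\mid m^t]\to Y$ in $L^2$.
\end{lemma}

\begin{proof}
Pass to a subsequence that converges almost surely. By (F), for almost every $w$ we have
$F^t(m^t,w)\to h(\omega_S,w)$ almost surely. Fix such a $w$ and let $\beta>0$. Choose a
bounded continuous $G$ with $\|Y-G(h(\omega_S,w))\|<\beta$. By bounded convergence,
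$\|Y-G(F^t(m^t,w))\|<\beta$ for large $t$. Since $\E[Y\mid m^t]$ is the best approximation
of $Y$ by a function of $m^t$, it is also within $\beta$ of $Y$.
\end{proof}

\begin{lemma}[Decoding]
\label{lem:decode}
Let payoffs be quadratic and signals regular, and let $i\in C$. Let $m^t$ be a function of
$\omega_i$ and $y^t$ a function of $(m^t,\omega_{-i})$. If $y^t\to\mu_C$ in $L^2$, then,
along a subsequence, $\E[Y\mid m^t]\to Y$ in $L^2$ for every square-integrable function $Y$
of $x_i$. In particular, if $m$ is a function of $\omega_i$ and $\mu_C$ is almost surely a
function of $(m,\omega_{-i})$, then $x_i$ is almost surely a function of $m$.
\end{lemma}

\begin{proof}
Let $\pi$ be the prior. The profiles $x_C$ with
$\int(1+|\theta|)\prod_{\ell\in C}f_\ell(x_\ell\mid\theta)\,d\pi<\infty$ have probability
one, and on them we define $\mu_C$ by Bayes' formula. Take two such profiles that differ
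only in coordinate $i$, with values $x<x'$. The second posterior is the first reweighted by
$\Lambda(\theta)=f_i(x'\mid\theta)/f_i(x\mid\theta)$. The difference of their means is
therefore $\operatorname{Cov}(\theta,\Lambda)/\E\Lambda$, computed under the first
posterior. That posterior is equivalent to $\pi$ by (R1), so it is not a point mass, and
$\Lambda$ is strictly increasing by (R2). Hence the difference is positive.

By (F), for almost every value $w$ of $\omega_{-i}$, the map $x_i\mapsto\mu_C(x_i,w)$ is
thus strictly increasing on a set of probability one. So $x_i$ is almost surely a function
of $\mu_C(x_i,w)$, and Lemma~\ref{lem:freeze} applies with $S=\{i\}$. For the last claim,
take a constant sequence and $Y=\arctan x_i$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:bound}}

\begin{proof}
Let $C=\bar N_i$. The action $a_i$ is a function of $x_C$ and of randomization devices
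that are independent of $(\theta,x_C)$. Conditioning on these devices gives
$\E L(a_i,\theta)\geq M(C)$. Therefore
\[
\rho_i=\big(\E L(a_i,\theta)-M(C)\big)+\frac{\gamma_i}{d_i}\sum_{j\in N_i}\E D(a_i,a_j)
\]
is a sum of nonnegative terms, which all vanish exactly under the stated condition. With
quadratic payoffs the first term is $\|a_i-\mu_C\|^2$, since
$\E[\theta\mid\omega_C]=\mu_C$.

On a clique partition, let everyone report her signal, encoded as a real number, and let
the members of each clique apply one optimal rule to the signals they learn. All regrets
are zero. Since regret is nonnegative after any deviation, this is an equilibrium.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:shrink}}

\begin{proof}
Let $\ell$ maximize $\|a_\ell\|$. By \eqref{eq:foc},
$(1+\gamma_\ell)\|a_\ell\|\leq\|\theta\|+\gamma_\ell\|a_\ell\|$, which proves the first
claim. Next, $I_k$ is a function of $\omega_{\bar N_k}$, so
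\[
\|\E[\theta\mid I_k]\|^2\leq\|\mu_{\bar N_k}\|^2=\|\theta\|^2-M(\bar N_k).
\]
Multiply \eqref{eq:foc} by $\theta$ and take expectations. The Cauchy--Schwarz inequality
and $\|\bar a_k\|\leq\|\theta\|$ give
\[
(1+\gamma_k)\E[\theta a_k]
=\|\E[\theta\mid I_k]\|^2+\gamma_k\E\big[\theta\,\E[\bar a_k\mid I_k]\big]
\leq(1+\gamma_k)\|\theta\|^2-M(\bar N_k).\qedhere
\]
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:gap}}

\begin{proof}
Let $H$ be the set of agents within distance three of $i$, and let $C=\bar N_i$. If the
claim fails, there are games and equilibria, indexed by $t$, with $\rho_i^t\to0$. They
share the prior, the set $H$, and the links, signal laws and weights on $H$. The action of
an agent within distance two of $i$ is a function of $\omega_H$. We may therefore define
all these actions on one probability space carrying $(\theta,\omega_H)$, and apply
Lemma~\ref{lem:decode} to the population $H$. By \eqref{eq:regret},
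\begin{equation}
\label{eq:conv}
a_\ell^t\to\mu_C\quad\text{in $L^2$ for every }\ell\in C.
\end{equation}

We first show that $C$ is a clique. If two distinct agents $j,\ell\in C$ were not linked,
$a_j^t$ would be a function of $\omega_{-\ell}$. Lemma~\ref{lem:decode}, applied to agent
$\ell$ with a constant message, would then make $\varphi_\ell$ constant. This contradicts
(R3), since $\Var\theta>0$.

The component of $i$ is not a clique, so some $j\in C$ has a neighbor outside $C$.
Necessarily $j\neq i$. The action $a_j^t$ is a function of $(m_{ij}^t,\omega_{-i})$. By
\eqref{eq:conv} and Lemma~\ref{lem:decode}, along a subsequence,
\[
Z^t=\E[\varphi_i\mid m_{ij}^t]\to\varphi_i\quad\text{in }L^2.
\]
Write $e_\ell^t=\theta-a_\ell^t$. Agent $j$ knows $Z^t$, so her first-order condition
\eqref{eq:foc} gives
\[
(1+\gamma_j)\E[Z^te_j^t]=\frac{\gamma_j}{d_j}\sum_{\ell\in N_j}\E[Z^te_\ell^t].
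\]
By Lemma~\ref{lem:shrink}, $\|e_\ell^t\|\leq2\|\theta\|$. Hence
\begin{equation}
\label{eq:test}
(1+\gamma_j)\E[\varphi_ie_j^t]
=\frac{\gamma_j}{d_j}\sum_{\ell\in N_j}\E[\varphi_ie_\ell^t]+o(1).
\end{equation}

For $\ell\in C$, \eqref{eq:conv} gives
$\E[\varphi_ie_\ell^t]\to\E[\varphi_i(\theta-\mu_C)]=0$. For $\ell\in N_j\setminus C$, the
error $e_\ell^t$ is a function of $(\theta,\omega_{-i})$. Conditional independence and
(R3) give $\E[\varphi_i\mid\theta,\omega_{-i}]=\theta$. By Lemma~\ref{lem:shrink},
\[
\E[\varphi_ie_\ell^t]=\E[\theta e_\ell^t]\geq\frac{M(\bar N_\ell)}{1+\gamma_\ell}.
\]
This bound does not depend on $t$, because $\bar N_\ell\subseteq H$. It is positive,
because by (R1) the posterior is almost surely not a point mass. So the left side of
\eqref{eq:test} tends to zero while the right side has a positive lower limit, a
contradiction.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:core}}

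\begin{proof}
\emph{Club outcomes on recursive partitions are in the core.} This step is Pin's argument,
and it uses no assumption on signals or costs. Let a coalition $B$ deviate. Let $C_k$ be
the first club that meets $B$, and take $i\in B\cap C_k$. After the deviation, her closed
neighborhood lies in $B\cup C_k\subseteq R_k$. By Lemma~\ref{lem:bound}, she earns at most
$v^*(R_k)=v(C_k)$, her original payoff. Thus $B$ does not block. Such outcomes exist by
Lemma~\ref{lem:bound}.

\medskip
\emph{There are no other core outcomes.} Fix a core outcome and a nonempty union $R$ of
its components. It suffices to find a component in $R$ that is a clique, is a best club of
$R$, and has zero regrets. Starting from $R=N$, we can then remove such components one at
a time.

A best club of $R$ does not block, so one of its members $i$ has $u_i\geq v^*(R)$. Put
$C=\bar N_i\subseteq R$. Since $u_i\leq v(C)\leq v^*(R)$, the set $C$ is a best club of $R$
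and $\rho_i=0$. By Lemma~\ref{lem:bound}, all members of $C$ almost surely take the action
$a_i$, which is a function of $\omega_C$ with expected loss $M(C)$.

Suppose that $j\in C$ has a neighbor outside $C$, so that $d_j'=|N_j\cap C|<d_j$. Her
payoff is at most $-M(C)-c(d_j)$. Let
\[
J=\big(\omega_j,(m_{\ell j})_{\ell\in N_j\cap C}\big),
\]
which is a function of $\omega_C$. Her other incoming messages are functions of
$\omega_{-C}$, so we can write $a_j=F(J,\omega_{-C})$. By (F), there is a fixed $w$ with
$F(J,w)=a_i$ almost surely. Let $j$ cut her links to agents outside $C$, send her original
messages on her remaining links, and play $F(J,w)$. The other members of $C$ lose no link
and receive the same messages as before, so they still play $a_i$. Agent $j$ now earns
$-M(C)-c(d_j')>u_j$, a contradiction.

Hence $C$ is a component, and each $j\in C$ earns $-M(C)-c(d_j)$. By
Lemma~\ref{lem:bound}, this is at most $v^*(R)=-M(C)-c(|C|-1)$. Since $c$ is strictly
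increasing, $d_j=|C|-1$. So $C$ is a clique and its members have zero regret. This proves
(i).

\medskip
\emph{The margin.} Suppose that (ii) fails. There are finitely many networks, so some
network $g$ that is not a recursive partition carries equilibria, indexed by $t$, in which
no coalition can give all its members a gain above $\varepsilon_t$, where
$\varepsilon_t\to0$. We repeat the previous argument, passing to subsequences as needed.

Let $R$ be a nonempty union of components. Some fixed $i\in R$ has
$u_i^t\geq v^*(R)-\varepsilon_t$ along a subsequence. Hence $C=\bar N_i$ is a best club of
$R$ and $\rho_i^t\to0$. By \eqref{eq:regret}, $a_\ell^t\to\mu_C$ in $L^2$ for all
$\ell\in C$.

Suppose that $j\in C$ has a neighbor outside $C$. Then
$\limsup_tu_j^t\leq-M(C)-c(d_j)$. Define $J^t$ and $d_j'$ as above.
Lemma~\ref{lem:freeze}, with $S=C$, $m^t=J^t$ and $h=Y=\mu_C$, gives
$\E[\mu_C\mid J^t]\to\mu_C$ in $L^2$ along a subsequence. If $j$ cuts her outside links,
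keeps her other messages and plays $\E[\mu_C\mid J^t]$, her payoff tends to
$-M(C)-c(d_j')$. Her gain has lower limit at least $c(d_j)-c(d_j')>0$, a contradiction.

So $C$ is a component, and $u_j^t\to-M(C)-c(d_j)$ for each $j\in C$. As before, the bound
$u_j^t\leq v^*(R)$ forces $C$ to be a clique. Removing $C$ and repeating shows that $g$ is
a recursive partition, contrary to its choice.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:club}}

\begin{proof}
Choose $\varepsilon\in(0,1)$ smaller than every nonzero difference $|v(C)-v(C')|$, and
smaller than the number $\delta$ of Proposition~\ref{prop:gap} for every network on $N$ and
every agent whose component is not a clique. These are finitely many conditions. Let
$\beta\in\{0,\varepsilon\}$, and consider an outcome in which
\begin{equation}
\label{eq:unblocked}
\text{every nonempty $C\subseteq N$ has a member $i$ with }u_i\geq v(C)-\beta.
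\end{equation}

Let $R$ be a nonempty union of components. Applying \eqref{eq:unblocked} to a best club of
$R$ gives an agent $i\in R$ with
\[
v^*(R)-\beta\leq u_i=v(\bar N_i)-\rho_i\leq v(\bar N_i)\leq v^*(R).
\]
By the choice of $\varepsilon$, we have $v(\bar N_i)=v^*(R)$. Also $\rho_i\leq\beta$, so by
Proposition~\ref{prop:gap} the component of $i$ is a clique. It then equals $\bar N_i$,
which is a best club of $R$. If $\beta=0$, then $\rho_i=0$, and by Lemma~\ref{lem:bound}
all members of this clique have zero regret.

Starting from $R=N$ and removing one component at a time, we find that the network is a
recursive partition. With $\beta=\varepsilon$, this proves (ii). With $\beta=0$, it shows
that every club stable outcome is a club outcome on a recursive partition. Such outcomes
are in the core by the first step in the proof of Theorem~\ref{thm:core}, and core
outcomes are club stable. This proves (i).

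For (iii), let $\Delta$ be the largest $d$ with $c(d)\leq c(0)+\Var\theta+1$. Condition
\eqref{eq:unblocked} for the singleton $\{i\}$, with $\beta<1$, gives
\[
-c(d_i)\geq u_i\geq-\Var\theta-c(0)-1.
\]
So all degrees are at most $\Delta$. A best club $C$ is worth at least as much as a
singleton in it, so $|C|\leq\Delta+1$. The argument above therefore compares only values of
sets with at most $\Delta+1$ members, and applies Proposition~\ref{prop:gap} only to
networks with degrees at most $\Delta$. Across all populations of the given types, there
are finitely many such values. Up to relabeling, there are also finitely many
configurations within distance three of an agent. Hence one $\varepsilon$ meets all the
conditions that are used.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:sort}}

\begin{proof}
Let $i\neq j$ belong to a club $C$ in a club outcome. Then $\mu_C=a_j$ is a function of
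$(m_{ij},\omega_{-i})$, so $m_{ij}$ determines $x_i$ by Lemma~\ref{lem:decode}.

Now let signals be ranked, let $\tau_i\geq\tau_j$, and let $S$ contain neither $i$ nor $j$.
Choose a function $m$ of $\omega_i$ such that $(\theta,m)$ has the law of $(\theta,x_j)$.
By conditional independence, $(\theta,x_S,m)$ has the law of $(\theta,x_S,x_j)$. With
$y=\E[\theta\mid x_S,m]$, we get
\[
M(S\cup\{j\})=\|\theta-y\|^2=M(S\cup\{i\})+\|\mu_{S\cup\{i\}}-y\|^2 .
\]
Thus $M(S\cup\{i\})\leq M(S\cup\{j\})$. If equality holds, then $\mu_{S\cup\{i\}}=y$, and
$x_i$ is a function of $m$ by Lemma~\ref{lem:decode}. In that case $x_i$ is a garbling of
$x_j$, so $\tau_i=\tau_j$.

It follows that replacing a member of a club by an agent of equal rank leaves its value
unchanged, while replacing her by an agent of higher rank raises it strictly. The claims
about top sets follow. Each $C_k$ is a top set of $R_k$, which is assortativity.
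\end{proof}

\subsection*{Proof of Proposition~\ref{prop:strict}}

\begin{proof}
Write $\lambda_k=v^*(R^k)$. An outcome in the strict core is club stable, so it is a club
outcome by Theorem~\ref{thm:club}. Suppose inductively that $R^k$ is a union of its clubs.
Every agent in $R^k$ earns at most $\lambda_k$. If some $i\in T^k$ earned less, a best club
of $R^k$ containing $i$ could withdraw, with a gain for $i$ and no loss for the others. So
each $i\in T^k$ earns $\lambda_k$. Her club is then a best club of $R^k$ and lies in $T^k$.
Thus $T^k$ is partitioned as claimed, and $R^{k+1}$ is a union of clubs.

Conversely, take a club outcome of the stated form. Suppose that some coalition can
withdraw with no loss for any member and a gain for one, and let $B$ be a smallest such
coalition. Let $T^k$ be the first tier that meets $B$, so that $B\subseteq R^k$. Take
$i\in B\cap T^k$. Let $C\subseteq B$ be her closed neighborhood after the deviation, and
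let $u_i'$ be her new payoff. Then
\[
\lambda_k\leq u_i'\leq v(C)\leq\lambda_k.
\]
So $C$ is a best club of $R^k$, and $i$ has zero regret. By Proposition~\ref{prop:gap}, $C$
is a clique component of the new network. Its members lie in $T^k$ and now earn at most
$\lambda_k$, so none of them gains. Equilibrium play restricts to an equilibrium on the
other components. Hence $B\setminus C$ is nonempty and can withdraw in the same way, which
contradicts minimality.

Finally, let signals be ranked. By Proposition~\ref{prop:sort}, the best clubs of $R^k$ are
its top sets with sizes in $Q^k$. Under (a), $T^k$ is itself a best club. If all members of
$T^k$ have the same rank, every subset of $T^k$ with size in $Q^k$ is a best club, so a
partition exists exactly under (b). Otherwise, suppose that a partition exists. The part
containing a lowest-ranked member of $T^k$ is a top set, so it contains all the
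highest-ranked agents of $R^k$. Every best club contains at least one of those agents.
There is therefore only one part, and (a) holds. With distinct ranks the best clubs are
nested, so $T^k$ is the largest of them and $\{T^k\}$ is the only admissible partition.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:hetero}}

\begin{proof}
In a club stable outcome, each clique component has a member with zero regret, since it
would otherwise block. By Lemma~\ref{lem:bound}, all its members then have zero regret. It
remains to exclude components that are not cliques.

If no $\bar\gamma$ does so, some fixed network with a non-clique component $H$ carries club
stable outcomes for weights $\gamma^t$ with $\min_i\gamma_i^t\to\infty$. Singletons do not
block, so $u_i^t\geq v_i(\{i\})$. Hence the actions are bounded in $L^2$, and
$\|a_i^t-a_j^t\|\to0$ on every link. Along a subsequence, the actions of all members of $H$
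converge weakly in $L^2$ to one limit $a$. Closed subspaces are weakly closed, so $a$ is
almost surely a function of $\omega_{\bar N_j}$ for each $j\in H$.

If $f(\omega_S)=f'(\omega_{S'})$ almost surely, then fixing $\omega_{-S}$ by (F) shows that
$f(\omega_S)$ is almost surely a function of $\omega_{S\cap S'}$. Therefore $a$ is almost
surely a function of $\omega_K$, where
\[
K=\bigcap_{j\in H}\bar N_j.
\]
Set $M(\emptyset)=\Var\theta$. By weak lower semicontinuity of the norm,
\[
\limsup_t u_i^t\leq-\|\theta-a\|^2-c_i(N_i)\leq-M(K)-c_i(N_i)
\qquad\text{for all }i\in H.
\]
Since $H$ is not a clique, $K\neq H$. If $K$ is nonempty, each $i\in K$ has
$N_i=H\setminus\{i\}\supsetneq K\setminus\{i\}$, so the right side is strictly below
$v_i(K)$. Then $K$ blocks as a club for large $t$. If $K$ is empty, the right side is
strictly below $v_i(\{i\})$ for any $i\in H$, because $N_i\neq\emptyset$ and
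$M(\{i\})\leq\Var\theta$. Then $\{i\}$ blocks for large $t$. Both cases contradict club
stability.
\end{proof}

\end{document}
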